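# ε-Entropy of translation-invariant convex sets in $L^p$-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a translation-invariant convex set of functions on $\mathbb R^d$, restricted to a cube, or on a compact group. We prove that if the entropy numbers of $K$ in $L^1$ are of order $k^{-a}$, then they have the same order in $L^q$ whenever $1<q<\infty$ and $a>1-1/q$. Thus the Sobolev embedding and the Birman–Solomyak estimate follow from the $L^1$-entropy alone. The range of $q$ is sharp. On compact groups and for $a>1$ the conclusion extends to $\exp L^2$. As an application, an invariant convex family of densities on a compact group whose $L^1$-entropy is of order $\varepsilon^{-\eta}$, $0<\eta<2$, has minimax $L^1$-risk of order $n^{-1/(2+\eta)}$. For entropy exponents $\eta>2$ the risk can be polynomially smaller, and we find the optimal general lower bound in the power scale.

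*2020 Mathematics Subject Classification:* 41A46, 46E35, 47B06, 62G07.

## 1. Introduction

Let $A$ be a set on which a distance is given by a norm or quasi-norm $\|\cdot\|_X$; infinite distances are allowed. The *ε-entropy* $\mathcal H_\varepsilon(A)$ is the natural logarithm of the least number of sets of diameter at most $2\varepsilon$ which cover $A$. We mostly use the inverse quantities, the *entropy numbers*
$$e_k(A,X)=\inf\{\varepsilon: A\text{ is covered by at most }\exp k\text{ sets of diameter}\le\varepsilon\},$$
defined for all real $k>0$. Thus $\mathcal H_\varepsilon(A)\asymp\varepsilon^{-\eta}$ is equivalent to $e_k(A,X)\asymp k^{-1/\eta}$.

Throughout, $G$ is a second countable, locally compact, unimodular group, and $Q\subset G$ is a compact set with nonempty interior. Haar measure is normalized by $|Q|=1$. Functions are real, and $L^p=L^p(Q)$. The main cases are a cube in $\mathbb R^d$, and $Q=G$ for a compact group. A set $K$ of functions on $G$ is *invariant* if $\tau_gK=K$ for all $g\in G$, where $\tau_gf(x)=f(g^{-1}x)$.

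Let $K$ be convex and let $\|\cdot\|_D$ be the gauge of $D=K-K$. We say that $K$ has *type* $r\in[1,2]$ with constant $T$ if
$$E\Big\|\sum_{l=1}^m\xi_lu_l\Big\|_D\le Tm^{1/r}\qquad\text{for all }m\in\mathbb N\text{ and }u_1,\dots,u_m\in D,$$
where the $\xi_l$ are independent random signs. Every convex set has type 1 with $T=1$.

Kamont [11] determined the order of the entropy in $L^p$ of classes defined by a modulus of smoothness in the same space $L^p$. On a cube, smoothness $\alpha$ gives $e_k\asymp k^{-\alpha/d}$. It is known since the work of Birman and Solomyak [3] that this order persists in $L^q$, $q>p$, as long as $\alpha/d>1/p-1/q$; see also [9]. The same independence of the metric has been found for classes of mixed smoothness, where the orders contain logarithms ([1], [8], [13]).

These results are proved class by class, by means of splines, wavelets or trigonometric blocks. General estimates are available for unit balls of finite-dimensional subspaces ([4], [6]). We know of no earlier result which derives the $L^q$-entropy of a general class from its entropy in a weaker metric.

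We show that convexity and invariance suffice. For every invariant convex $K$ and $1<q<\infty$,
$$e_k(K,L^1)\asymp k^{-a}(\ln k)^\beta\iff e_k(K,L^q)\asymp k^{-a}(\ln k)^\beta,\qquad\text{provided }a>1-1/q.\tag{1.1}$$
No smoothness or basis is assumed, nor even boundedness of $K-K$ in $L^q$. The exponent $a$ takes over the role of $\alpha/d$.

Relation (1.1) follows from an inequality valid for each $k$ (Theorem 2.1). There $L^1$ may be replaced by any $L^p$ with $0<p<q$, and for sets of type $r$ the threshold is $\max(0,1/r-1/q)$. In Section 3, for compact groups and $a>1$, we replace $L^q$ by the Orlicz space $\exp L^2$.

The second subject of [11] is the relation between the $L^1$-entropy of a family of densities and its minimax $L^1$-risk. Entropy $O(\varepsilon^{-\eta})$ gives risk $O(n^{-1/(2+\eta)})$ ([19], [11]). The matching lower bound in [11] is obtained for a particular family, from Assouad's lemma. The general lower bounds of Yang and Barron [18] require control of the entropy in a stronger sense. For Gaussian mixtures, Jung and Gao [10] obtain nearly matching bounds by comparing the $L^1$ and Hellinger distances.

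In Section 4 we treat all invariant convex families on compact groups. If $\mathcal H_\varepsilon\asymp\varepsilon^{-\eta}$ with $\eta<2$, the risk is of order $n^{-1/(2+\eta)}$. If $\mathcal H_\varepsilon=\varepsilon^{-\eta+o(1)}$ with $\eta>2$, it is at least $n^{-1/(\eta+\eta')-o(1)}$, where $1/\eta+1/\eta'=1$, and in this generality the exponent cannot be improved.

The proof of Theorem 2.1 uses sums of random translates with random signs. This device comes from Stein's maximal principle [16], and the use of type is familiar from the Nikishin–Maurey factorization theory [14]. Here we approximate a sum of $m$ translates by a point of a net. That point carries only a $1/m$ share of its information about each summand, and yet $O(\ln m)$ independent such approximations recover the large values of the summand.

We use the following standard facts about Shannon entropy $H$ and mutual information $\mathbf I$ (see [5]).

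**(1.2)** If $\omega_1,\dots,\omega_m$ are independent and $Z$ is discrete, then $\sum_l\mathbf I(\omega_l;Z)\le H(Z)$. If $Y_1,\dots,Y_n$ are conditionally independent given $X$, then $\mathbf I(X;Y_1,\dots,Y_n)\le\sum_i\mathbf I(X;Y_i)$.

**(1.3)** (Fano) If $X$ is uniform on $M\ge2$ points and can be guessed from $Y$ with probability of error at most $\theta\le1/2$, then
$$\mathbf I(X;Y)\ge(1-\theta)\ln M+\theta\ln\theta+(1-\theta)\ln(1-\theta).$$

Let $\gamma$ be the standard Gaussian vector of a Euclidean space with unit ball $B$, and let $w(A)=E\sup_{u\in A}\langle u,\gamma\rangle$. Sudakov's inequality and its dual ([12], Section 3.3) state that, for every bounded symmetric set $A$, every norm $\|\cdot\|_X$ and every $h>0$,
$$e_h(A,\ell_2)\le Ch^{-1/2}w(A),\qquad e_h(B,X)\le Ch^{-1/2}E\|\gamma\|_X.\tag{1.4}$$
For $h<1$ these are just bounds for the diameters.

The letters $C,c$ denote positive constants which may change from line to line.

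## 2. The estimate of $e_k(K,L^q)$

**THEOREM 2.1.** *Let $0<p<q<\infty$, and let $K\subset L^p_{\rm loc}(G)$ be a nonempty invariant convex set of type $r$ with constant $T$. Let $b\ge0$ and $b>1/r-1/q$. Then for every $k\ge1$*
$$e_{Ck}(K,L^q)\le C\sup_{j\ge k}(j/k)^b\,e_j(K,L^p),$$
*where $C$ depends only on $p,q,b,r,T,G$ and $Q$.*

For $q<r$ one may take $b=0$, which gives $e_{Ck}(K,L^q)\le Ce_k(K,L^p)$.

Whenever the supremum is finite, $K-K$ is bounded in $L^q$. Indeed, a convex set covered by $M$ sets of diameter $\varepsilon$ has diameter at most $M\varepsilon$, as is seen by dividing a segment into $M$ equal parts.

We denote the supremum in the theorem by $\mathcal E_k(p)$. Since $K$ lies in a translate of $K-K$, and $e_{2j}(K-K,L^p)\le Ce_j(K,L^p)$, we may assume in the proof that $K$ is symmetric. Put
$$s=\min(p,2),\qquad Q^*=Q^2\cup Q^{-1}Q^2,\qquad \|f\|^*=\|f\|_{L^p(Q^*)},$$
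$$A=\{u\in K:\|u\|^*\le1\},\qquad \Psi_\lambda(f)=\int_{Q\cap\{|f|>\lambda\}}|f|^p.$$
From $|f+g|\le2\max(|f|,|g|)$ we get
$$\Psi_{2\lambda}(f+g)\le2^p(\Psi_\lambda(f)+\Psi_\lambda(g)).\tag{2.2}$$

The proof is divided into two lemmas.

**LEMMA 2.3.** *Let $\kappa>0$, $h\ge1$, and let $m\ge2$ be an integer. Suppose that $K$ is covered by at most $\exp h$ sets of $\|\cdot\|^*$-diameter at most $\delta=m^{1/p-1/r-\kappa}$. Then $A$ has a partition into at most $\exp(Chm^{-1}\ln m)$ sets such that*
$$\Psi_{Cm^{1/s}}(u-v)\le Cm^{-\kappa p}$$
*whenever $u,v$ belong to the same set. Here $C$ depends only on $p,r,T,\kappa$.*

*Proof.* Take any $u_1,\dots,u_M\in A$, where $M\ge2$. Let $\mathcal Z\subset K$ be a $\delta$-net of $K$ for $\|\cdot\|^*$ with at most $\exp h$ elements. Fix Borel representatives of all these functions.

*Step 1: a random sum and its approximation.* Let $\omega_l=(I_l,g_l,\xi_l)$, $1\le l\le m$, be independent and uniformly distributed on $\{1,\dots,M\}\times Q\times\{-1,1\}$. Set
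$$U_l=\xi_l\tau_{g_l}u_{I_l},\qquad S=\sum_{l=1}^mU_l,\qquad W=S-U_1,\qquad L=Tm^{1/r}.$$
Let $n$ be the least positive integer such that $\|S-nLz\|^*\le nL\delta$ for some $z\in\mathcal Z$. Take the first such $z$ in a fixed ordering, and put $Z=nLz$ and $\Delta=Z-S$. Both are symmetric functions of $\omega_1,\dots,\omega_m$.

By invariance $U_l\in K$, and clearly $n\le1+\|S\|_K/L$. Averaging first over the signs, we get $En\le2$ from the type condition, and $En^p\le C$ from Kahane's inequality ([12], Theorem 4.7). A positive integer variable with mean at most 2 has entropy at most $2\ln2$. Hence $H(Z)\le3h$.

Write $\Theta=(Z,g_1,\xi_1)$. By (1.2) and symmetry,
$$\mathbf I(I_1;\Theta)=\mathbf I(I_1;Z\mid g_1,\xi_1)\le\mathbf I(\omega_1;Z)\le3h/m.\tag{2.4}$$
We have $\int_{Q^2}|U_l|^p\le1$. Khinchin's inequality and the definition of $Z$ therefore give
$$E\int_{Q^2}|W|^p\le Cm^{p/s},\qquad E\int_{Q^2}|\Delta|^p\le Cm^{1-\kappa p}\le Cm^{p/s}.\tag{2.5}$$

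*Step 2: an estimate of one summand.* For $x\in Q$ let $Y(x)=\xi_1Z(g_1x)$. This function is determined by $\Theta$, and
$$Y(x)-u_{I_1}(x)=\xi_1W(g_1x)+\xi_1\Delta(g_1x).$$
In particular $E\|Y-u_{I_1}\|_p^p\le Cm^{p/s}$. Define
$$\pi_t(i,x)=P\{|Y(x)-u_i(x)|>t\mid I_1=i\},\qquad B_t=\{(i,x):\pi_t(i,x)>1/8\},$$
$$a_t(y)=P\{|\Delta(y)|>t/2\},\qquad a_t(y,\omega_1)=P\{|\Delta(y)|>t/2\mid\omega_1\}.$$
Let $\mu$ be the uniform probability on $\{1,\dots,M\}\times Q$, and let $\lambda=C_0m^{1/s}$. We claim that, for $C_0$ large enough,
$$\mu(B_t)\le\frac{256}{m}\int_{Q^2}a_t(y)\,dy\qquad\text{for }t\ge\lambda.\tag{2.6}$$

For fixed $x\in Q$, the point $g_1x$ is uniformly distributed on $Qx\subset Q^2$, and $|Qx|=1$. Moreover, $W$ is independent of $\omega_1$. By (2.5) and Markov's inequality, $C_0$ can be chosen so that for all $i$, $x$ and $t\ge\lambda$,
$$P\{|W(g_1x)|>t/2\mid I_1=i\}\le\tfrac1{32},\qquad E[a_t(g_1x)\mid I_1=i]\le\tfrac1{32}.$$
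Consequently, for $(i,x)\in B_t$,
$$E[a_t(g_1x,\omega_1)-a_t(g_1x)\mid I_1=i]\ge\tfrac1{16}.$$
Jensen's inequality and the substitution $y=g_1x$ now give
$$\mu(B_t)\le256\int_{Q^2}E\big(a_t(y,\omega_1)-a_t(y)\big)^2\,dy.$$

Fix $y$ and let $\chi$ be the indicator of $\{|\Delta(y)|>t/2\}$. The variables $E[\chi\mid\omega_l]-E\chi$, $1\le l\le m$, are the projections of $\chi$ onto mutually orthogonal subspaces. By symmetry they have equal norms. By Bessel's inequality the last integrand is at most $a_t(y)/m$, and (2.6) follows.

*Step 3: the median.* Take $2\ell+1$ copies of $\Theta$ which are conditionally independent given $I_1$. Let $\hat u$ be the pointwise median of the corresponding copies of $Y$. The median errs by more than $t$ only if at least $\ell+1$ copies do. For $(i,x)\notin B_t$ this has conditional probability at most $4^\ell\pi_t^{\ell+1}\le2^{-\ell}\pi_t$. Thus
$$P\{|\hat u(x)-u_i(x)|>t\mid I_1=i\}\le\mathbf 1_{B_t}(i,x)+2^{-\ell}\pi_t(i,x).$$
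Insert this and (2.6) into the identity
$$\Psi_\lambda(f)=\lambda^p|Q\cap\{|f|>\lambda\}|+\int_\lambda^\infty pt^{p-1}|Q\cap\{|f|>t\}|\,dt.$$
With $\ell=\lceil(p/s+\kappa p)\log_2m\rceil$, we obtain from (2.5)
$$E\Psi_\lambda(\hat u-u_{I_1})\le\frac{256\cdot2^p}{m}E\int_{Q^2}|\Delta|^p+2^{-\ell}E\|Y-u_{I_1}\|_p^p\le C_1m^{-\kappa p}.\tag{2.7}$$
Neither $C_0$ nor $C_1$ depends on $M$ or on the functions $u_i$.

*Step 4: counting.* Let $\sigma=10C_1m^{-\kappa p}$. Call $u,v$ *separated* if $\Psi_{2\lambda}(u-v)>2^{p+1}\sigma$, and suppose that $u_1,\dots,u_M$ are pairwise separated. By (2.2), at most one index $i$ satisfies $\Psi_\lambda(\hat u-u_i)\le\sigma$. By (2.7), the index $I_1$ does so with probability at least $9/10$. Now (1.2), (1.3) and (2.4) imply
$$0.4\ln M\le0.9\ln M-0.33\le3(2\ell+1)h/m.$$
Hence a maximal separated subset of $A$ has at most $\exp(Chm^{-1}\ln m)$ elements; for a one-element subset this is trivial. Assign to each $u\in A$ an element of that subset from which it is not separated. By (2.2), this defines the required partition. ∎

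**LEMMA 2.8.** *Let $b\ge0$, $b>1/r-1/p$ and $p<q<p+ps(b+1/p-1/r)$. Then $e_{Ck}(K,L^q)\le C\mathcal E_k(p)$ for $k\ge1$.*

*Proof.* We may assume that $\mathcal E_k(p)$ is finite. Take any $B>\mathcal E_k(p)$, and cover $Q^*$ by $\nu$ left translates of $Q$. By invariance, a covering of $K$ in $L^p(Q)$ yields a covering of the same size and diameter for each translate. We intersect these $\nu$ coverings and rescale $K$ so that $\nu^{1/p}B=1$. Then:

**(2.9)** For every $j\ge k$, the set $K$ is covered by at most $\exp(\nu j)$ sets of $\|\cdot\|^*$-diameter at most $(k/j)^b$.

The case $j=k$ shows that $K$ is covered by at most $\exp(\nu k)$ translates of $2A$. It remains to prove that $e_{Ck}(A,L^q)\le C$.

Choose $\theta\in(0,1)$ so that $\kappa=\theta b+1/p-1/r$ satisfies $q-p<ps\kappa$. For $i\ge1$ put $m=2^i$ and apply (2.9) with $j=km^\theta$. The resulting diameter is $m^{-\theta b}=m^{1/p-1/r-\kappa}$. Hence Lemma 2.3 gives a partition $\mathcal P_i$ of $A$ with
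$$\ln\#\mathcal P_i\le Ck\,i\,2^{-(1-\theta)i}.$$
Only finitely many of these partitions are nontrivial, and their common refinement has at most $\exp(Ck)$ elements.

Let $f$ be the difference of two functions in one element of the refinement. Then $\|f\|_p\le C$, and $\Psi_{\lambda_i}(f)\le C2^{-i\kappa p}$ for all $i\ge1$, where $\lambda_i=C2^{i/s}$. Therefore
$$\int_Q|f|^q\le\lambda_1^{q-p}\|f\|_p^p+\sum_{i\ge1}\lambda_{i+1}^{q-p}\Psi_{\lambda_i}(f)\le C+C\sum_{i\ge1}2^{i((q-p)/s-\kappa p)}\le C.\qquad∎$$

*Proof of Theorem 2.1.* For $j\ge k$ we have $(j/k)^b\mathcal E_j(p)\le\mathcal E_k(p)$. So Lemma 2.8, applied with every $j\ge k$ in place of $k$, gives
$$\mathcal E_{Ck}(q)\le C\mathcal E_k(p)\tag{2.10}$$
for the exponents admitted in that lemma.

Now let $p,q,b$ be as in the theorem. For all $t\in[p,q]$,
$$t\min(t,2)(b+1/t-1/r)\ge ps(b+1/q-1/r)>0.$$
Hence one can pass from $p$ to $q$ in finitely many steps, each admitted by Lemma 2.8. This proves (2.10) in the whole range, and the theorem follows. ∎

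**COROLLARY 2.11.** *Let $K,p,q,r$ be as in Theorem 2.1. Let $\varphi(k)=k^{-a}(\ln k)^\beta$, where $a>\max(0,1/r-1/q)$ and $\beta\in\mathbb R$. Then, as $k\to\infty$,*
$$e_k(K,L^p)=O(\varphi(k))\iff e_k(K,L^q)=O(\varphi(k)),$$
$$e_k(K,L^p)\asymp\varphi(k)\iff e_k(K,L^q)\asymp\varphi(k).$$

*Proof.* Choose $\max(0,1/r-1/q)<b<a'<a$. Then $\varphi(j)\le C(k/j)^{a'}\varphi(k)$ for $j\ge k\ge2$. Theorem 2.1 and the inequality $\|\cdot\|_p\le\|\cdot\|_q$ give everything except the lower bound in $L^p$ when $e_k(K,L^q)\asymp\varphi(k)$.

In that case we split the supremum at $j=Lk$ and obtain, for large $k$,
$$c\varphi(k)\le\max\big(L^be_k(K,L^p),\,CL^{b-a'}\varphi(k)\big).$$
It suffices to fix $L$ so that $CL^{b-a'}<c$. ∎

**EXAMPLES.**

**(2.12)** The condition on $b$ is sharp for every $r\in[1,2]$ and $q>r$. Let $K$ be the unit ball of the Besov space $B^\alpha_{r,r}(\mathbb T^d)$ with $\alpha/d=1/r-1/q$. It has type $r$, and $e_k(K,L^p)\asymp k^{-\alpha/d}$ for $p<q$, but it is not totally bounded in $L^q$ (see [9]). So Theorem 2.1 fails for $b=1/r-1/q$.

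**(2.13)** Neither structural assumption can be omitted. Let $f(x)=|x|^{-1/2}$ on the circle. The set of translates of $f$ is invariant, and the segment $[-f,f]$ is convex. Both have exponentially decreasing entropy numbers in $L^1$ and infinite entropy numbers in $L^2$.

**(2.14)** For the mixed smoothness class $\mathbf W^a_1$ on $\mathbb T^d$, the order of the entropy numbers in $L^q$, $1\le q<\infty$, is determined in [13] when $a>\max(1/2,1-1/q)$. Corollary 2.11 applies also when $0<a\le1/2$. An upper or two-sided estimate by $k^{-a}(\ln k)^\beta$ then holds either for all $0<q<1/(1-a)$ or for none of them.

## 3. The estimate of $e_k(K,\exp L^2)$

From now on $G$ is compact and $Q=G$. The norm of $\exp L^2$ is
$$\|f\|_{\exp}=\inf\Big\{\lambda>0:\int_G\exp(f^2/\lambda^2)\le2\Big\}.$$
Recall that $\|f\|_q\le C\sqrt q\,\|f\|_{\exp}$ for $q\ge1$.

**THEOREM 3.1.** *Let $G$ be compact, $0<p<\infty$ and $b>1$. For every nonempty invariant convex $K\subset L^p(G)$ and every $k\ge1$,*
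$$e_{Ck}(K,\exp L^2)\le C\sup_{j\ge k}(j/k)^be_j(K,L^p),$$
*where $C$ depends only on $p$ and $b$.*

We need a fact about Euclidean spaces. It is a localized variant of Pisier's estimate of Gaussian approximation numbers by entropy numbers ([15], Chapter 9); here the loss has to depend on $N/k$ only. The method of isolating the linear term of a Hermite expansion is borrowed from the theory of $K$-convexity ([15], Chapter 2).

**LEMMA 3.2.** *Let $1/2<\beta<b$ and $k\ge1$. Let $A$ be a symmetric compact convex subset of the unit ball of a Euclidean space $V$, with $e_j(A,V)\le(k/j)^b$ for $j\ge k$. Then for each integer $N\ge k$ there is a self-adjoint operator $R$ such that*
$$0\le R\le I,\qquad\operatorname{tr}R\le N,\qquad w((I-R)A)\le C\sqrt N\,(k/N)^\beta,$$
*where $C$ depends only on $b$ and $\beta$.*

*Proof.* For a measurable map $\psi:V\to A$ let $M_\psi=E[\psi(\gamma)\gamma^{\mathsf T}]$. Then
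$$w((I-R)A)=\sup_\psi\operatorname{tr}((I-R)M_\psi).$$
The operators $M_\psi$ form a convex set, and the admissible operators $R$ form a compact convex set. By the minimax theorem it suffices to find a suitable $R$ for each $\psi$ separately.

Let $s_1\ge s_2\ge\dots$ be the singular values of $M_\psi$, and let $R$ be the projection onto its first $N$ left singular vectors. Then $\operatorname{tr}((I-R)M_\psi)\le\sum_{j>N}s_j$. As $\beta>1/2$, it is enough to show that
$$s_j\le Cj^{-1/2}(k/j)^\beta\qquad\text{for integers }j\ge k.\tag{3.3}$$

For $0\le t\le1$ let $T_t\psi(x)=E\psi(tx+\sqrt{1-t^2}\,\gamma)$. This map takes values in $A$. The operator $T_t$ multiplies the Hermite component of degree $l$ by $t^l$, and the component of $\psi$ of degree 1 is $x\mapsto M_\psi x$.

Fix $n\ge2$ with $b(1-1/n)\ge\beta$. By solving a Vandermonde system, choose $c_1,\dots,c_n$ so that $\sum_ic_i(i/n)^l$ equals 1 for $l=1$ and equals 0 for the other $l\in\{0,\dots,n-1\}$. Put
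$$t=(k/j)^{b/n},\qquad\tilde\psi=t^{-1}\sum_{i=1}^nc_iT_{ti/n}\psi.$$
Then $\tilde\psi$ takes values in $Ct^{-1}A$, and Parseval's identity gives
$$\big(E|\tilde\psi(\gamma)-M_\psi\gamma|^2\big)^{1/2}\le Ct^{n-1}.$$
Also $e_j(Ct^{-1}A,V)\le Ct^{n-1}$. Hence, with probability at least $1/2$, the vector $M_\psi\gamma$ lies in a fixed union of at most $\exp j$ balls of radius $Ct^{n-1}$.

If $s_j>0$, project onto the first $j$ left singular vectors and bound the Gaussian density by its maximum. This gives
$$\tfrac12\le\exp(j)\,\big(Ct^{n-1}/(s_j\sqrt j)\big)^j.$$
Since $t^{n-1}\le(k/j)^\beta$, (3.3) follows. ∎

*Proof of Theorem 3.1.* We may assume that $K$ is symmetric and that $k$ is an integer. We may also assume that $p=2$: for $p>2$ this is clear, and for $p<2$ it follows from (2.10) with $r=1$. The constant there does not depend on $G$, because now $\nu=1$. Normalize $K$ as in (2.9). It suffices to show that $e_{Ck}(A,\exp L^2)\le C$ for the invariant set $A=\{u\in K:\|u\|_2\le1\}$.

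By the Peter–Weyl theorem there are orthogonal projections $\Pi_n$ of finite rank which commute with translations and tend strongly to $I$. By Fatou's lemma, $\|f\|_{\exp}\le\liminf_n\|\Pi_nf\|_{\exp}$. So a finite subset of $A$ with mutual distances greater than $\varepsilon$ in $\exp L^2$ retains this property under $\Pi_n$ for large $n$. It is therefore enough to prove the estimate, uniformly in $n$, for the closures of the sets $\Pi_nA$. Thus we assume that $A$ is a compact subset of a finite-dimensional invariant space $V$. The elements of such a space are continuous functions.

Fix $1<\beta<b$. For $i\ge0$ take $R_i$ from Lemma 3.2 with $N=2^ik$, choosing $R_i=I$ when $N\ge\dim V$. The function $R\mapsto w((I-R)A)$ is convex and is unchanged under conjugation by translations. After averaging over $G$ we may assume that $R_i$ commutes with translations.

Let $P_i$ be the spectral projection of $R_i$ corresponding to $(1/2,1]$. Its range is invariant and has dimension at most $2^{i+1}k$. Moreover, $I-P_i=B_i(I-R_i)$ with $\|B_i\|\le2$.

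Let $V_i$ be the sum of the ranges of $P_0,\dots,P_i$, and let $V_{-1}=\{0\}$. Let $D_i$ be the orthogonal projection onto $W_i=V_i\ominus V_{i-1}$. Then $\sum_iD_i=I$ and $\dim W_i\le2^{i+2}k$. A linear contraction does not increase $w$, so
$$w(D_iA)\le C\sqrt k\,2^{i(1/2-\beta)}.$$
For $i=0$ this follows directly from $w(D_0A)\le\sqrt{\dim W_0}$.

Since $W_i$ is invariant, the sum of the squares of an orthonormal basis of $W_i$ is the constant $\dim W_i$. Hence the standard Gaussian vector $\gamma_i$ of $W_i$ has variance $\dim W_i$ at each point of $G$. By convexity, $\|f\|_{\exp}\le\lambda\int\exp(f^2/\lambda^2)$ for every $\lambda>0$. Taking $\lambda^2=2^{i+4}k$, we get
$$E\|\gamma_i\|_{\exp}\le C\sqrt{2^ik}.$$

Now cover $D_iA$ by $L^2$-balls of $W_i$, and cover each of these balls in $\exp L^2$. By (1.4),
$$e_{2h}(D_iA,\exp L^2)\le C(k/h)\,2^{i(1-\beta)}\qquad\text{for }h>0.$$
For $h=h_i=k2^{-i(\beta-1)/2}$ the right-hand sides have a bounded sum, and $\sum_ih_i\le Ck$. Since $A\subset\sum_iD_iA$, the proof is complete. ∎

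**COROLLARY 3.4.** *Let $K$ be an invariant convex set on $\mathbb T^d$ which is bounded in a Hölder space of some order $\theta>0$. If $e_k(K,L^1)=O(k^{-a}(\ln k)^\beta)$ with $a>1$, then*
$$e_k(K,L^\infty)=O(k^{-a}(\ln k)^{\beta+1/2}).$$

*Proof.* We may take $\theta<1$. Let $f\in K-K$ and $\|f\|_{\exp}\le\varepsilon$, with $\varepsilon$ small. If $\|f\|_\infty\ge2\varepsilon$, then $|f|\ge\|f\|_\infty/2$ on a ball of radius $c\varepsilon^{1/\theta}$, whence
$$c\varepsilon^{d/\theta}\exp\big(\|f\|_\infty^2/(4\varepsilon^2)\big)\le2.$$
In every case $\|f\|_\infty\le C\varepsilon\sqrt{\ln(1/\varepsilon)}$. It remains to apply Theorem 3.1 with $1<b<a$. ∎

The factor $(\ln k)^{1/2}$ cannot be reduced for $d\ge2$. It is attained by the mixed smoothness classes $\mathbf W_2^a$; see [17] for $d=2$ and [2] for $d\ge3$.

## 4. The minimax risk for invariant families of densities

Let $\mathcal F$ be a nonempty family of probability densities on a compact group $G$. Its entropy $\mathcal H_\varepsilon(\mathcal F)$ is taken in $L^1$. As in [11], put
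$$\mathcal R_{\mathcal F}(n)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_1,$$
where $\hat f$ runs over the estimators with values in $\mathcal F$ based on $n$ independent observations. For $\eta>1$ write $\eta'=\eta/(\eta-1)$.

**THEOREM 4.1.** *The following statements hold for invariant convex families of densities on compact groups.*

**(4.2)** *If $\mathcal H_\varepsilon(\mathcal F)\asymp\varepsilon^{-\eta}$ with $0<\eta<2$, then $\mathcal R_{\mathcal F}(n)\asymp n^{-1/(2+\eta)}$.*

**(4.3)** *If $\mathcal H_\varepsilon(\mathcal F)=\varepsilon^{-\eta+o(1)}$ with $\eta\ge2$, then*
$$n^{-1/(\eta+\eta')-o(1)}\le\mathcal R_{\mathcal F}(n)\le n^{-1/(\eta+2)+o(1)}.$$

**(4.4)** *For every $\eta>2$ and $\rho>\eta+\eta'$ there exist a compact group and an invariant convex family $\mathcal F$ on it such that $\mathcal H_\varepsilon(\mathcal F)=\varepsilon^{-\eta+o(1)}$ and $\mathcal R_{\mathcal F}(n)=O(n^{-1/\rho})$.*

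The upper bounds in (4.2) and (4.3) are known. They follow from the inequality
$$\mathcal R_{\mathcal F}(n)\le C\big(e_k(\mathcal F,L^1)+\sqrt{k/n}\big),\qquad k\ge1,$$
which holds for every family ([19]; [7], Chapter 7). For the lower bounds we combine Corollary 2.11 with a pigeonhole argument of the kind used in [18].

**LEMMA 4.5.** *Let $1<q\le2$. There is $c_q>0$ such that, for every invariant convex $\mathcal F$ and $k\ge1$,*
$$n\,e_k(\mathcal F,L^q)^q<c_qk\quad\text{implies}\quad\mathcal R_{\mathcal F}(n)\ge e_{3k}(\mathcal F,L^1)/16.$$

*Proof.* Let $0<\delta<e_{3k}(\mathcal F,L^1)$. Then $\mathcal F$ contains more than $\exp(3k)$ points with mutual $L^1$-distances greater than $\delta/2$. Among them there are $M\ge\exp(2k)$ points $f_i$ with $n\|f_i-f_j\|_q^q\le c_qk$.

The constant 1 is the average of the translates of any density. Hence $h_i=(1+f_i)/2$ lies in the $L^1$-closure of $\mathcal F$. The risk of a fixed estimator is $L^1$-continuous in $f$, so its supremum over the closure equals its supremum over $\mathcal F$.

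We have $h_j\ge1/2$, and $(1+t)\ln(1+t)-t\le C_q|t|^q$ for $t\ge-1$. Therefore
$$\int h_i\ln(h_i/h_j)\le C_q\int|h_i-h_j|^qh_j^{1-q}\le\frac{k}{4n},$$
provided $c_q$ is small. So a sample from $h_i$, with $i$ uniformly distributed, contains at most $k/4<k-\ln2$ units of information about $i$. By (1.3), every guess of $i$ is wrong with probability greater than $1/2$. As $\|h_i-h_j\|_1>\delta/4$, every estimator has maximal risk at least $\delta/16$. ∎

*Proof of (4.2) and (4.3).* Under the assumption of (4.2), Corollary 2.11 gives $e_k(\mathcal F,L^2)\asymp e_k(\mathcal F,L^1)\asymp k^{-1/\eta}$. Apply Lemma 4.5 with $q=2$ and $k=Cn^{\eta/(2+\eta)}$.

Under the assumption of (4.3), take $1<q<\eta'$ and $1-1/q<a<1/\eta$. Corollary 2.11 gives $e_k(\mathcal F,L^q)=O(k^{-a})$. Lemma 4.5 with $k=Cn^{1/(1+aq)}$ yields
$$\mathcal R_{\mathcal F}(n)\ge n^{-1/(\eta+\eta aq)-o(1)}.$$
Now let $a\to1/\eta$, and then $q\to\eta'$. ∎

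The family in (4.4) will be built from blocks with several layers. Each layer has smaller mass and higher peaks than the preceding one, and is used to estimate it.

Fix $\eta>2$ and $\rho>\eta+\eta'=\eta^2/(\eta-1)$. Then $\rho>4$ and $\rho>\eta+1$. Put
$$\eta_0=\eta,\qquad\eta_{i+1}=\rho/(\rho-\eta_i).$$
Both $\eta$ and $\rho-2$ lie strictly between the roots of $x^2-\rho x+\rho$, and the sequence $\eta_i$ decreases to the smaller root. Hence there is a first index $J$ with $\eta_J\le\rho-2$.

For $0<\varepsilon\le1/2$ define $a_i$ and $y_i$, $0\le i\le J$, by
$$a_0=\varepsilon,\qquad a_{i+1}=a_i^{\rho-\eta_i},\qquad y_i=a_i^{-\eta_i}.$$
For $i\ge1$, the number $a_i$ is a fixed power of $\varepsilon$ with exponent greater than 1. We have $a_{i+1}=y_ia_i^\rho$, $y_{i+1}=a_i^{-\rho}$ and $y_J\le a_J^{2-\rho}$. Consequently,
$$\frac{y_i}{a_l}\le a_i^{-\rho},\qquad\frac{y_i^2}{a_l^2y_l}\le a_i^{-\rho}\qquad\text{for }l=\min(i+1,J).\tag{4.6}$$

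Let $Y_i=\lceil y_i\rceil$, $\Omega=\prod_{i=0}^J\{1,\dots,Y_i\}$ and $N=\#\Omega$. Let $G_\varepsilon$ be the group of all permutations of $\Omega$. For $t\in\Omega$, let $\chi_{i,t}(x)$ be the indicator of the event that the $i$th coordinate of $x^{-1}t$ equals 1. For $v\in\mathbb R^\Omega$ and for a probability vector $z$ on $\Omega$ put
$$\varphi_{i,t}=Y_i\chi_{i,t}-1,\qquad L_iv=\sum_tv_t\varphi_{i,t},\qquad g_z=\sum_{i=0}^Ja_iL_iz.$$
A translation of $g_z$ permutes the coordinates of $z$, so the functions $g_z$ form an invariant convex set. They have mean zero and satisfy $g_z\ge-(J+1)\varepsilon$. For the uniform vector, $g_z=0$.

For $t\ne t'$, the pair $(x^{-1}t,x^{-1}t')$ is uniformly distributed over the pairs of distinct points of $\Omega$. Hence the functions $\varphi_{i,t}$ with different $i$ are orthogonal, and
$$\langle\varphi_{i,t},\varphi_{i,t}\rangle=Y_i-1,\qquad\langle\varphi_{i,t},\varphi_{i,t'}\rangle=-\frac{Y_i-1}{N-1}.\tag{4.7}$$
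Writing $|v|$ for the Euclidean norm, we get
$$\|L_iv\|_1\le\min\Big(2\sum_t|v_t|,\ \sqrt{Y_i}\,|v|\Big).\tag{4.8}$$

**LEMMA 4.9.** *For all sufficiently small $\varepsilon$ the following hold, with constants depending only on $\eta$ and $\rho$.*

(a) *From $n$ observations with density $1+g_z$ one can construct a probability vector $\hat z$ such that, for all $z$,*
$$E\|g_{\hat z}-g_z\|_1\le C(\Lambda/n)^{1/\rho},\qquad\text{where }\Lambda=\ln(2(J+1)Nn).$$

(b) *There are at least $\exp(c\varepsilon^{-\eta})$ functions $g_z$ with mutual $L^1$-distances at least $\varepsilon/8$.*

*Proof.* (a) By (4.7), the event $\chi_{l,t}=1$ has probability $\pi_{l,t}(z)=\alpha_l+\beta_lz_t$, where
$$0\le\alpha_l\le1/Y_l,\qquad\beta_l=a_l\frac{(Y_l-1)N}{Y_l(N-1)}\in[a_l/2,a_l].$$
Let $\hat\pi_{l,t}$ be the empirical frequency of this event. By Bernstein's inequality, with probability at least $1-1/n$,
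$$|\hat\pi_{l,t}-\pi_{l,t}(z)|\le C\big(\sqrt{\pi_{l,t}(z)\Lambda/n}+\Lambda/n\big)\qquad\text{for all }l,t.$$
Let $\hat z$ be any probability vector satisfying these inequalities, or the uniform vector if there is none.

Suppose that the true vector $z$ satisfies them. Put $v=\hat z-z$ and $u=\hat z+z$. Then $|v_t|\le u_t$, $\sum_tu_t=2$, and for each $l$
$$|v_t|\le\delta_l+C\sqrt{\frac{u_t\Lambda}{na_l}},\qquad\text{where }\delta_l=C\Big(\sqrt{\frac{\Lambda}{na_l^2y_l}}+\frac{\Lambda}{na_l}\Big).$$
Considering which of the two terms in the bound for $|v_t|$ is larger, we get $v_t^2\le2u_t\delta_l+Cu_t\Lambda/(na_l)$. Hence $|v|^2\le C\delta_l$.

Given $i$, take $l=\min(i+1,J)$ and $\zeta=\Lambda/(na_i^\rho)$. By (4.6), $Y_i|v|^2\le C(\sqrt\zeta+\zeta)$. Since $\rho>4$, (4.8) gives
$$a_i\|L_iv\|_1\le Ca_i\min(1,\zeta^{1/4})\le Ca_i\zeta^{1/\rho}=C(\Lambda/n)^{1/\rho}.$$
Now sum over $i$. The exceptional event contributes at most $2/n$.

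(b) Let $m=\lfloor Y_0/4\rfloor$, and fix $m$ disjoint pairs of points of $\Omega$. Consider the vectors $z$ which put mass $1/m$ on one point of each pair. By the Gilbert–Varshamov bound there are at least $\exp(m/8)$ of them, any two of which differ on at least $m/4$ pairs.

For two such vectors, $L_0(z-z')=(Y_0/m)\sum_{t\in D}\pm\chi_{0,t}$, where $m/2\le\#D\le2m$. Each event $\chi_{0,t}=1$ has Haar measure $1/Y_0$, and the intersection of two of them has measure at most $1/Y_0^2$. So the set where exactly one of these events with $t\in D$ occurs has measure at least
$$\#D/Y_0-(\#D/Y_0)^2\ge m/(4Y_0).$$
Thus $\|L_0(z-z')\|_1\ge1/4$. By (4.8), the other layers change $\|g_z-g_{z'}\|_1$ by at most $4\sum_{i\ge1}a_i=o(\varepsilon)$. ∎

*Proof of (4.4).* Let $G=\prod_{j\ge j_0}G_{2^{-j}}$, with $j_0$ large. Let $\mathcal F$ consist of all functions
$$f(x)=1+\sum_{j\ge j_0}g^{(j)}(x_j),$$
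where $g^{(j)}$ is any of the functions $g_z$ constructed for $\varepsilon=2^{-j}$. The series converges in $L^1$, and $\mathcal F$ is an invariant convex family of densities.

The $j$th marginal of $f$ is $1+g^{(j)}$. For $2^j\le n$ we estimate $g^{(j)}$ by Lemma 4.9(a), in which $\Lambda\le C\ln n$. The other terms we estimate by zero. This gives
$$\mathcal R_{\mathcal F}(n)\le C(\ln n)^{1+1/\rho}n^{-1/\rho}.$$
The logarithm is removed by carrying out the construction with a slightly smaller $\rho$.

Lemma 4.9(b) gives $\mathcal H_\varepsilon(\mathcal F)\ge c\varepsilon^{-\eta}$. For the upper bound fix a small $\delta>0$. The layers with $a_i<\delta$, summed over all blocks, have $L^1$-norm at most $C\delta$. There remain $O(\ln(1/\delta))$ layers, each with $\ln N\le C\ln(1/\delta)$.

We treat these by Maurey's empirical method. The empirical distribution of $m$ points drawn from $z$ has mean square distance at most $1/m$ from $z$. By (4.8), the set of functions $a_iL_iz$ therefore has a $\delta$-net with at most $N^m$ elements, where
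$$m=\lceil a_i^2Y_i/\delta^2\rceil\le Ca_i^{2-\eta}\delta^{-2}\le C\delta^{-\eta}.$$
Adding these nets, we obtain
$$\mathcal H_{C\delta\ln(1/\delta)}(\mathcal F)\le C\delta^{-\eta}\ln^2(1/\delta).$$
Hence $\mathcal H_\varepsilon(\mathcal F)=\varepsilon^{-\eta+o(1)}$. ∎

## References

[1] E. S. Belinsky, *Estimates of entropy numbers and Gaussian measures for classes of functions with bounded mixed derivative*, J. Approx. Theory 93 (1998), 114–127.

[2] D. Bilyk, S. Neumayer and T. Ullrich, *The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$*, arXiv:2611.09495.

[3] M. Sh. Birman and M. Z. Solomyak, *Piecewise polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967), 331–355 (in Russian).

[4] J. Bourgain, J. Lindenstrauss and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math. 162 (1989), 73–141.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken 2006.

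[6] F. Dai, A. Prymak, A. Shadrin, V. Temlyakov and S. Tikhonov, *Entropy numbers and Marcinkiewicz-type discretization theorem*, arXiv:2001.10636.

[7] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York 2001.

[8] D. Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, Cham 2018.

[9] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge Univ. Press, Cambridge 1996.

[10] J. Jung and C. Gao, *Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures*, arXiv:2602.03202.

[11] A. Kamont, *ε-Entropy and moduli of smoothness in $L^p$-spaces*, Studia Math. 102 (3) (1992).

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin 1991.

[13] Yu. Malykhin and V. Temlyakov, *A remark on the entropy numbers of mixed smoothness classes*, arXiv:2611.19907.

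[14] B. Maurey, *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque 11 (1974).

[15] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, Cambridge 1989.

[16] E. M. Stein, *On limits of sequences of operators*, Ann. of Math. 74 (1961), 140–170.

[17] V. N. Temlyakov, *An inequality for trigonometric polynomials and its application for estimating the entropy numbers*, J. Complexity 11 (1995), 293–307.

[18] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. 27 (1999), 1564–1599.

[19] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), 768–774.
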